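# Optimal error floors for distributed quantile regression via signed voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When machines can transmit far fewer words than there are covariates, sparse quantile regression can be carried out by screening coordinates through votes and then estimating the retained coefficients. Chang, Jiang, Yang and Zhou (2026) bounded the squared error of such a procedure. With $n$ observations per machine, $p$ covariates and sparsity $s$, their bound contains a term of order at least $s^{17/5}(\log p)^{22/5}n^{-6/5}$ that does not decrease with the number of machines $M$. It also requires a sparse inverse Hessian and $n\gg s^{12}(\log p)^{22}$. We give a voting procedure with the same order of communication for which this floor is $(s\log p/n)^{5/3}$, the inverse Hessian may be dense, and $n\gtrsim s\log p$ suffices. We then prove lower bounds for every procedure that screens after one round of short messages. For messages of $O(s)$ words, $s$ above a constant, $s^2\log p\le n=p^{o(1)}$ and $M=p^{\alpha}$, the minimax squared error is of order $(s\log p/n)^{\nu}$, where $\nu=1$ for $\alpha<1$, $\nu=5/3$ for $1<\alpha<2$, and $\nu=2$ for every $\alpha>2$.

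## 1 Introduction

In a distributed study with many covariates, even one vector of coefficients per machine may be too much to transmit. Sparsity suggests that shorter messages should suffice, and one would like to know what accuracy they permit.

We study this question for quantile regression (QR; Koenker and Bassett, 1978). With $N$ pooled observations, $p$ covariates and $s$ nonzero slopes, $\ell_1$-penalized QR has squared error of order $s\log p/N$ (Belloni and Chernozhukov, 2011). Here the observations are spread over $M$ machines, with $n=N/M$ on each.

Iterative methods can recover the pooled rate by repeatedly exchanging $p$-dimensional vectors (Chen et al., 2020; Tan et al., 2022; Wang and Shen, 2024; Yang et al., 2026). One-shot methods average debiased local estimates (Lee et al., 2017; Battey et al., 2018), again at a cost of order $p$ per machine. For QR with errors independent of the covariates, Zhao et al. (2014) obtain a debiasing remainder of order $(s\log p/n)^{3/4}$ per coordinate, up to logarithms.

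Fonseca and Nadler (2023) shortened the messages in linear regression by letting machines vote for coordinates. Chang et al. (2026) developed signed voting for QR, without a minimum signal condition. For a local screening threshold $\rho\in[0,\sqrt{2\log p}]$, their Theorem 2 bounds the squared error by the order of

$$
\frac{s\log p}{N}+s\delta_n^2+\frac sn\min\Big\{\frac1{M(1+\rho)\phi(\rho)},\,1+\rho^2\Big\}. \tag{1}
$$

At every bandwidth their remainder satisfies $\delta_n\gtrsim s^{6/5}(\log p)^{11/5}n^{-3/5}$. The theorem assumes a row-sparse inverse Hessian and $\sqrt n\delta_n\to0$, which forces $n\gg s^{12}(\log p)^{22}$. To our knowledge, (1) is the best existing guarantee for QR with messages of sublinear length. Its middle term is a floor, since adding machines leaves it unchanged. *How much of this floor is inherent in screening with short messages?*

We answer in two parts. Write $r^2=s\log p/n$. First, we construct a procedure that uses $O(b)$ words per machine, for any $b$ between $2(s+1)$ and $p$, and has squared error of order

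$$
\frac{s\log(ep/s)}{N}+r^{10/3}+\frac sn\min\Big\{1,\frac{p}{Mb\log p}\Big\}\log\frac{ep}{b}. \tag{2}
$$

It needs only $n\gtrsim s\log p$, and no sparsity of the inverse Hessian. At the communication cost guaranteed by Chang et al., (2) is at most a constant times (1) for every $\rho$ and $M$. The main tool is a projected Neumann series, which inverts the Hessian accurately in sparse directions even when the inverse is dense.

Second, we determine the floor for all procedures that screen after one round of short messages. With $O(s)$ words, and up to powers of $n$ and arbitrarily small powers of $p$ in the thresholds, the optimal error is $r^2$ for fewer than $p$ machines, $r^{10/3}$ between $p$ and $p^2$ machines, and $r^4$ beyond $p^2$. No polynomial number of machines removes the last floor, even if the estimation stage sees all the data.

Braverman et al. (2016) and Acharya et al. (2022) established trade-offs resembling the last term of (2) for sparse means. Those errors vanish as $M$ grows, unlike the floors here. The closest impossibility result is that of Dagan and Feldman (2020) for non-interactive learning of linear models with one observation per machine. Our lower bounds draw on moment matching, as used there and by Diakonikolas et al. (2017), on hidden weak nuisance signals (Cai and Guo, 2017), and on hypercontractivity in one-way communication (Gavinsky et al., 2007).

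*Notation.* Write $[k]=\{1,\dots,k\}$. For a vector $v$, $\|v\|_{(k)}$ is the Euclidean norm of its $k$ entries of largest magnitude, and $\mathcal H_k(v)$ keeps those entries and sets the rest to zero. The vector $v_S$ is $v$ set to zero outside $S$. For a matrix $A$, $\|A\|_2$ is the operator norm, and $\|A\|_{(k,k)}$ is the supremum of $|u^\top Av|$ over $k$-sparse unit vectors. Moment norms are written $\|\cdot\|_{L^q}$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. A word is $\lceil\log_2p\rceil$ bits. Ties and nonunique minimizers are resolved by fixed measurable rules.

## 2 Methodology

### 2.1 Distributed QR in high dimensions

Each machine holds $n$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, independently of the other machines, where $x_1=1$ and

$$
y=x^\top\beta^*+\varepsilon,\qquad \mathrm{pr}(\varepsilon\le0\mid x)=\tau .
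$$

The level $\tau\in(0,1)$ is fixed, and at most $s\ge1$ slopes are nonzero. Put $d=s+1$ and assume $2d\le p$. Let $f(\cdot\mid x)$ be the conditional density of $\varepsilon$. The population score and Hessian are

$$
g(\beta)=E[\{\mathbf 1(y\le x^\top\beta)-\tau\}x],\qquad H=E\{f(0\mid x)xx^\top\}.
$$

Under Condition 1 below, $f_l\gamma_pI\preceq H\preceq f_u\gamma_1I$. Set $\eta=1/(f_u\gamma_1)$ and $\kappa=1-\eta f_l\gamma_p/2$.

### 2.2 Local debiased estimation

Each machine splits its data into three folds of size $n'=\lfloor n/3\rfloor$. We suppress the machine index.

*Pilot.* On the first fold, minimize the average check loss plus $\lambda\|\beta\|_1$, with $\lambda=C_\lambda\sqrt{\log p/n}$. Apply $\mathcal H_d$ and round each entry to the nearest multiple of $n^{-1/2}$. Call the result $\check\beta$.

*Approximate inverse.* We imitate the series $H^{-1}=\eta\sum_{l\ge0}(I-\eta H)^l$, using a fresh batch for each term. The construction uses a set $\mathcal N$ of test directions and a bandwidth $h$, in one of two versions.

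- **Version I.** For each $d$-subset of $[p]$, take a $1/4$-net, of size at most $9^d$, of the unit vectors supported there. Let $\mathcal N$ be the union of these nets, and let $h=(s\log p/n)^{1/3}$.
- **Version II.** Let $\mathcal N$ be the canonical basis, and let $h=(s^2\log p/n)^{1/3}$.

Let $L=\lceil\log h/\log\kappa\rceil$ and $G=\lceil C_G\log|\mathcal N|\rceil$. From the second fold take disjoint batches of sizes $n_l=\lfloor n'/(2l^2)\rfloor$, $l\in[L]$. Start from $A_0=I$. At step $l$, form $G$ groups of size $\lfloor n_l/G\rfloor$ from batch $l$. For $u,v\in\mathcal N$, let $\hat\mu_l(u,v)$ be the median of the group means of

$$
u^\top A_{l-1}\Big\{I-\frac{\eta}{2h}\mathbf 1(|y_i-x_i^\top\check\beta|\le h)\,x_ix_i^\top\Big\}v .
$$

Define

$$
A_l\in\mathop{\rm arg\,min}_{\|A\|_2\le\kappa^l}\ \max_{u,v\in\mathcal N}|u^\top Av-\hat\mu_l(u,v)|,\qquad \hat\Theta=\eta\sum_{l=0}^{L-1}A_l . \tag{3}
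$$

The constraints ensure that $\|\hat\Theta\|_2\le\eta/(1-\kappa)$ for every sample. Version I enumerates supports. Version II requires only linear and semidefinite programs of polynomial size.

*Debiasing.* Let $\hat g$ be the third-fold average of $\{\mathbf 1(y_i\le x_i^\top\check\beta)-\tau\}x_i$, and put $\tilde\beta=\check\beta-\hat\Theta\hat g$.

### 2.3 Screening-then-estimation procedure

The vote of machine $m$ on coordinate $j$ is the signed integer

$$
D_j^{(m)}=\big\lfloor\sqrt n\,(\tilde\beta_j^{(m)}-\check\beta_j^{(m)})+U_j^{(m)}\big\rfloor,
$$

where the $U_j^{(m)}$ are independent and uniform on $[0,1]$. A vote is written in unary, using $|D_j^{(m)}|+2$ bits. Put $\xi^{(m)}=\check\beta^{(m)}+n^{-1/2}D^{(m)}$. Given the data, $\xi^{(m)}$ has mean exactly $\tilde\beta^{(m)}$.

Fix an integer $b\in[2d,p]$. Split $[p]$ as evenly as possible into $J=\lceil p/(b\log p)\rceil$ blocks.

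*Screening.* If $M\ge J$, allot $M_0=\lfloor M/J\rfloor$ machines to each block. Each sends its pilot and its votes on that block. Let $V_j$ be the average of $\xi_j^{(m)}$ over the machines allotted to the block of $j$. If $M<J$, put $M_0=1$ and $V=\xi^{(1)}$, and let machine 1 send $\mathcal H_b(V)$. In both cases, $\hat{\mathcal S}$ indexes the $b$ largest $|V_j|$.

*Estimation.* The master broadcasts $\hat{\mathcal S}$, and each machine returns $\xi^{(m)}_{\hat{\mathcal S}}$. With $\bar\xi=M^{-1}\sum_m\xi^{(m)}$, the estimator is

$$
\hat\beta=\mathcal H_d(\bar\xi_{\hat{\mathcal S}}).
$$

A message that would exceed $C_0b$ words is replaced by a default message. The cost per machine is therefore $O(b)$ words for every sample.

**Remark 1.** Neumann series with fresh Hessian samples appear in Agarwal et al. (2017), and medians of means over a net are reviewed by Lugosi and Mendelson (2019). Javanmard and Montanari (2014) debias least squares without a sparse inverse by conditioning on the design. That argument does not apply directly here, because estimates of $H$ involve the responses. Unbiased rounding (Suresh et al., 2017) and the allotment of blocks to machines (Acharya et al., 2022) are standard in distributed mean estimation.

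## 3 Statistical theory

Throughout, $p\to\infty$ and $\max\{M,n,\|\beta^*\|_\infty\}\le p^\iota$ for a fixed $\iota$. The bound on $\beta^*$ serves only to fit a coefficient into $O(1)$ words. The constants $C_\lambda$, $C_G$ and $C_0$ are sufficiently large, depending on $\tau$, $\iota$ and the constants in the following condition.

**Condition 1.** (a) Almost surely, $\sup_u|f'(u\mid x)|\le l_0$, $f(0\mid x)\ge f_l>0$ and $\sup_uf(u\mid x)\le f_u$. (b) The eigenvalues of $\Sigma=E(xx^\top)$ lie in a fixed interval $[\gamma_p,\gamma_1]\subset(0,\infty)$, and $\mathrm{pr}(|u^\top\Sigma^{-1/2}x|\ge\upsilon_0z)\le2e^{-z}$ for all unit vectors $u$ and all $z\ge0$.

These are Conditions 1(a) and 1(b) of Chang et al. (2026). We do not use their Condition 1(c) on the sparsity of $H^{-1}$. All upper bounds are uniform over the laws satisfying these assumptions.

**Proposition 1.** *Assume Condition 1, and let $h$ be below a sufficiently small constant. In either version, write*

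$$
\tilde\beta-\beta^*=\Delta+Z,\qquad Z=-\hat\Theta\{\hat g-g(\check\beta)\}.
$$

*Then $\Delta$ is determined by the first two folds. With probability at least $1-2p^{-\iota-1}$,*

$$
\|\check\beta-\beta^*\|_2\le Cr,\qquad\|I-\hat\Theta H\|_{(d,d)}\le Ch,\qquad\|\Delta\|_{(d)}\le Crh .
$$

The term $Z$ is exactly centered, so it averages out over machines without any normal approximation. The bias $\Delta$ is controlled jointly over $d$ coordinates, which saves a factor $s$ in squared error.

**Theorem 1.** *Assume Condition 1 and $n\ge Cs\log p$ for a sufficiently large $C$. For every integer $b\in[2d,p]$, Version I satisfies*

$$
\|\hat\beta-\beta^*\|_2^2=O_{\rm p}\bigg[\frac{s\log(ep/s)}N+\Big(\frac{s\log p}n\Big)^{5/3}+\frac sn\min\Big\{1,\frac p{Mb\log p}\Big\}\log\frac{ep}b\bigg].
$$

*If $n\ge Cs^2\log p$, Version II satisfies the same bound with the middle term multiplied by $s^{2/3}$. The one-round estimator $\mathcal H_d(V)$ satisfies these bounds with $\log(ep/b)$ replaced by $\log(ep/s)$.*

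**Remark 2.** Proposition 2 of Chang et al. (2026) bounds their expected number of words per machine, over both stages, by the order of

$$
b_\rho=s+p\bar\Phi(\rho)+p\min\big[M\bar\Phi(\rho),\ \exp\{-CN\delta_n^2(1+\rho)\phi(\rho)\}\big].
$$

Section B.2 shows that, for $b=\min\{p,\lceil4b_\rho\rceil\}$, the bound for $\hat\beta$ in either version is at most a constant times (1). The table lists the gains. Its last row refers to messages of nearly linear length, for which $b\ge p/\log p$ suffices in Theorem 1.

| | Chang et al. | Version I | Version II |
|---|---|---|---|
| Sparse $H^{-1}$ | required | not required | not required |
| Local sample size | $n\gg s^{12}(\log p)^{22}$ | $n\gtrsim s\log p$ | $n\gtrsim s^2\log p$ |
| Floor | $s^{17/5}(\log p)^{22/5}n^{-6/5}$ | $(s\log p/n)^{5/3}$ | $s^{2/3}(s\log p/n)^{5/3}$ |
| Rate $s\log p/N$ for $M\lesssim$ | $[n/\{s^{12}(\log p)^{17}\}]^{1/5}$ | $\{n/(s\log p)\}^{2/3}$ | $\{n/(s^2\log p)\}^{2/3}$ |

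We turn to lower bounds. In a *$B$-bit screening procedure*, the machines simultaneously send one message each, from an alphabet of size at most $2^B$. Shared and private randomness are allowed. From the messages, the master selects a set $\hat{\mathcal S}$ of at most $p/16$ coordinates. The estimator is then any function of all $N$ observations that vanishes outside $\hat{\mathcal S}$.

Lower bounds for this class also apply to every one-round estimator, since applying $\mathcal H_d$ at most doubles its $\ell_2$ error. From here on, the constants in Condition 1 are taken sufficiently generous, depending only on $\tau$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. There are positive constants $c,s_0,p_0$, depending only on $(\tau,\epsilon,\iota)$, with the following property. Suppose that $p\ge p_0$, $s\ge s_0$, $n\ge s^2\log p$, $B\ge4$ and*

$$
\Lambda:=\frac{p^{1-\epsilon}}{s^3B}\ge1 .
$$

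*For every $B$-bit screening procedure there is a law satisfying Condition 1 under which, with probability at least $1/2$,*

$$
\|\hat\beta-\beta^*\|_2^2\ge
\begin{cases}
c\,r^2,& M\le\Lambda,\\
c\,r^{10/3},& M\le\Lambda^2,\\
c\,r^4,& M\le p^\iota .
\end{cases}
$$

*Under this law the slope covariates are centered and binary, and each row of $H^{-1}$ has at most $s$ nonzero off-diagonal entries.*

Thus assuming that $H^{-1}$ has row sparsity $s$ would not lower the floors. The last floor is attained once there are enough machines to report the whole Hessian between them.

**Proposition 2.** *Assume Condition 1, $n\ge Cs\log p$, $b\in[2d,p]$ and $Mb\ge p^2sn$. There is a $d$-sparse one-round estimator, using $O(b)$ words per machine, with squared error $O_{\rm p}(r^4)$.*

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and sufficiently large constants $s_0$ and $C$. Let $s_0\le s\le p^{1/5}$, $n\ge s^2\log p$ and $B=Cs\log p$. The minimax rate in probability for the squared error of $B$-bit screening procedures is*

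$$
\begin{cases}
s\log p/n,& M\le p^{1-\epsilon}/s^4,\\
(s\log p/n)^{5/3},& pn\le M\le p^{2-\epsilon}/s^8,\\
(s\log p/n)^2,& p^2n\le M\le p^\iota .
\end{cases}
$$

*Each rate is attained with $O(s)$ words per machine in total.*

**Remark 3.** The three levels correspond to how many hidden coordinates a message must describe jointly. A weak signal is visible in one coordinate. The bias from an unknown Hessian is visible only in pairs. The bias from nonlinearity of the score can be hidden from every fixed number of coordinates.

## 4 Discussion

Most of the floor in (1), and all of the inverse-Hessian assumption, can be removed without extra communication. In the ranges of Corollary 1, what remains is the price of choosing the screening set before the machines receive any feedback.

The results have several limits. Theorem 2 concerns messages of bounded length. It does not cover a bound on expected length, under which a machine could occasionally send raw data, or screening over several rounds. We have not determined the minimax rate between the ranges of Corollary 1, or whether the factor $s^{2/3}$ in Version II can be avoided in polynomial time. The tuning uses $s$ and the constants in Condition 1, and we have not studied the procedure numerically.

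---

# Supplementary material

## A Proof of Proposition 1

### A.1 Preliminaries

Condition 1(b) gives $\|u^\top x\|_{L^q}\le Cq\|u\|_2$ for $q\ge1$. If $X_1,\dots,X_k$ are independent and centered with $\|X_i\|_{L^q}\le Cq$ for all $q\ge 1$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives

$$
\Big\|k^{-1}\sum_iX_i\Big\|_{L^q}\lesssim\sqrt{q/k}+q/k . \tag{S.1}
$$

Consider the median of $G$ independent means, each of $k$ independent copies of a variable $X$. By the inequalities of Chebyshev and Hoeffding, it lies within $2\{\mathrm{var}(X)/k\}^{1/2}$ of $EX$, except with probability $e^{-G/8}$.

Let $\beta$ be $d$-sparse, and let $S$ be the union of the supports of $\beta$ and $\mathcal H_d(v)$. Then $\mathcal H_d(v)$ is at least as close to $v_S$ as $\beta$ is, so

$$
\|\mathcal H_d(v)-\beta\|_2\le2\|v-\beta\|_{(2d)} . \tag{S.2}
$$

Define $H_{h,\delta}=E\{(2h)^{-1}\mathbf 1(|\varepsilon-x^\top\delta|\le h)xx^\top\}$. The conditional mean of the weight is at most $f_u$, and is within $l_0(h+|x^\top\delta|)$ of $f(0\mid x)$. Likewise, $\mathrm{pr}(\varepsilon\le x^\top\delta\mid x)-\tau$ is within $l_0(x^\top\delta)^2/2$ of $f(0\mid x)x^\top\delta$. Hölder's inequality yields

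$$
\|H_{h,\delta}-H\|_2\le C(h+\|\delta\|_2),\qquad\|g(\beta^*+\delta)-H\delta\|_2\le C\|\delta\|_2^2 . \tag{S.3}
$$

### A.2 An auxiliary result

The rate in the next lemma is standard. Section E proves it with the probability that we need.

**Lemma A.1.** *Under Condition 1, if $r$ is sufficiently small, then $\|\check\beta-\beta^*\|_2\le Cr$ with probability at least $1-p^{-\iota-1}$.*

### A.3 Proof of the proposition

Condition on a pilot for which $\delta=\check\beta-\beta^*$ satisfies Lemma A.1, and put $H'=H_{h,\delta}$. Since $r\le h$, (S.3) gives $\|H'-H\|_2\le Ch$. For small $h$ it follows that $(f_l\gamma_p/2)I\preceq H'\preceq f_u\gamma_1I$, and hence $\|I-\eta H'\|_2\le\kappa$.

In both versions $G\le Cnh^3$ and $L\le C\log(1/h)$, so every batch has at least $G$ observations. Let $A_l^*=A_{l-1}(I-\eta H')$. Given the earlier batches, the variables defining $\hat\mu_l(u,v)$ have mean $u^\top A_l^*v$ and variance at most

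$$
\frac{\eta^2f_u}{2h}E\{(u^\top A_{l-1}x)^2(x^\top v)^2\}\le C\kappa^{2l}/h .
$$

Except with probability $L|\mathcal N|^2e^{-G/8}\le p^{-\iota-1}$, therefore,

$$
\max_{u,v\in\mathcal N}|\hat\mu_l(u,v)-u^\top A_l^*v|\le Cl\kappa^l\sqrt{G/(nh)}\qquad(l\in[L]).
$$

The matrix $A_l^*$ is feasible in (3). Hence $\max_{u,v\in\mathcal N}|u^\top(A_l-A_l^*)v|$ is at most twice this bound.

Passing from this maximum to $\|\cdot\|_{(d,d)}$ costs a factor $2$ in Version I, where $G\lesssim s\log p$. It costs a factor $d$ in Version II, where $G\lesssim\log p$. By the choice of $h$, both cases give $\|A_l-A_l^*\|_{(d,d)}\le Cl\kappa^lh$. Telescoping gives

$$
I-\hat\Theta H=A_L+\sum_{l=1}^L(A_l^*-A_l)+\hat\Theta(H'-H).
$$

As $\|A_L\|_2\le\kappa^L\le h$ and $\sum_ll\kappa^l<\infty$, we obtain $\|I-\hat\Theta H\|_{(d,d)}\le Ch$. Finally,

$$
\Delta=(I-\hat\Theta H)\delta-\hat\Theta\{g(\check\beta)-H\delta\}.
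$$

The vector $\delta$ is a sum of two disjointly supported $d$-sparse vectors. Thus $\|\Delta\|_{(d)}\le C(hr+r^2)\le Crh$. ∎

## B Proof of Theorem 1

### B.1 The error bound

The conclusions of Proposition 1 hold on all machines with probability at least $1-2/p$. In the moment calculations below, set $\Delta^{(m)}=0$ whenever they fail on machine $m$.

*Message lengths.* Let $k=\lceil s\log p\rceil$, and fix a set $S$ of at most $k$ coordinates. Condition on the first two folds. Apply (S.1) to $k^{-1/2}u^\top Z_S$ for each of the at most $2^k$ sign vectors $u$, with $q$ a large multiple of $k$. Markov's inequality and a union bound give $\sqrt n\|Z_S\|_1\le Ck$, except with probability $p^{-\iota-2}$.

Also $\tilde\beta-\check\beta=Z-\hat\Theta g(\check\beta)$, and $\sqrt n\|\hat\Theta g(\check\beta)\|_2\le C\sqrt k$ by (S.3). Hence $\sum_{j\in S}|D_j|\le Ck$.

Each block splits into $O(b/s)$ such sets, with at most $p$ sets in all. With probability $1-O(1/p)$, every machine's votes on its block therefore take $O(b\log p)$ bits. On the same event, every entry of $\sqrt n\check\beta^{(m)}$ and $\sqrt n\xi^{(m)}$ is an integer of polynomial size. No message is then replaced, and we may analyze the procedure without the cap.

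*Averages.* Write $\xi^{(m)}-\beta^*=\Delta^{(m)}+\tilde Z^{(m)}$, where $\tilde Z^{(m)}$ is $Z^{(m)}$ plus the rounding error. Suppose that each coordinate is averaged over a fixed set of $M'$ machines, which may depend on the coordinate. Denote the averages by $\bar\Delta$ and $\bar Z$. We claim that, for $d\le k\le p$,

$$
E\|\bar\Delta\|_{(k)}^2\lesssim\frac kd\,r^2h^2,\qquad E\bar Z_j^2\lesssim\frac1{nM'},\qquad E\|\bar Z\|_{(k)}^2\lesssim\frac{k\log(ep/k)}{nM'} . \tag{S.4}
$$

Split $\Delta^{(m)}$ into $\mathcal H_d(\Delta^{(m)})$ and a remainder. The entries of the remainder are at most $Crh/\sqrt d$, and averaging preserves this bound. The first parts are identically distributed across machines. By Jensen's inequality in each coordinate, their averaged vector has expected squared norm at most $E\|\mathcal H_d(\Delta^{(1)})\|_2^2\le Cr^2h^2$. This proves the first bound.

The rows of $\hat\Theta$ always have bounded norm, so (S.1) applies conditionally on the first two folds. Given all the data, the rounding errors are independent, centered and bounded by $n^{-1/2}$. Thus $\|\bar Z_j\|_{L^q}\lesssim\sqrt{q/(nM')}$ for $2\le q\le2\log(ep)$. The second bound is the case $q=2$. For the third, take $q=2\log(ep/k)$ in

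$$
E\|\bar Z\|_{(k)}^2\le k\Big(k^{-1}\sum_jE|\bar Z_j|^q\Big)^{2/q}.
$$

*Screening error.* Let $\mathcal S$ be the support of $\beta^*$. Since $|\hat{\mathcal S}\setminus\mathcal S|\ge b/2$, every $j\notin\hat{\mathcal S}$ has $V_j^2\le2\|V-\beta^*\|_{(b)}^2/b$. By (S.4),

$$
\|\beta^*_{\hat{\mathcal S}^c}\|_2^2\le2\|(V-\beta^*)_{\mathcal S}\|_2^2+\frac{4d}b\|V-\beta^*\|_{(b)}^2=O_{\rm p}\Big\{r^2h^2+\frac{d\log(ep/b)}{nM_0}\Big\}.
$$

Here $1/M_0\le\min(1,2J/M)\lesssim1/M+\min\{1,p/(Mb\log p)\}$.

*Estimation error.* By (S.2) and (S.4) with $M'=M$,

$$
\|\hat\beta-\beta^*_{\hat{\mathcal S}}\|_2^2\le4\|\bar\xi-\beta^*\|_{(2d)}^2=O_{\rm p}\{r^2h^2+s\log(ep/s)/N\}.
$$

Now $r^2h^2$ equals $r^{10/3}$ in Version I and $s^{2/3}r^{10/3}$ in Version II. This proves the bounds for $\hat\beta$. For $\mathcal H_d(V)$, apply (S.2) and (S.4) with $M'=M_0$. ∎

### B.2 The comparison in Remark 2

Both floors are at most $s^{7/3}(\log p/n)^{5/3}\lesssim s\delta_n^2$. It remains to compare the screening terms. Put

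$$
\pi=\bar\Phi(\rho),\quad\ell=\log(ep/b),\quad T=\ell\min\Big\{1,\frac p{Mb\log p}\Big\},\quad U=\frac1{M\pi(1+\rho^2)},
$$

and write the exponential in $b_\rho$ as $e^{-u}$. Mills' ratio gives $\{M(1+\rho)\phi(\rho)\}^{-1}\asymp U$ and $n\delta_n^2\asymp uU$. Since $b\ge p\pi$, we have $T\le\ell\lesssim1+\rho^2$. It therefore suffices to show that

$$
T\lesssim(\log p)/M+(1+u)U .
$$

Always $T\lesssim p/(Mb)$. This settles the case $b=p$ and the case $u\ge\rho^2/4$. Otherwise $e^{-u}\gtrsim(1+\rho^2)\pi$, so $b/p\gtrsim\pi\min(M,1+\rho^2)$. This settles the case $M\ge1+\rho^2$.

In the remaining case $b/p\gtrsim M\pi$, and hence $U\gtrsim p/(b\log p)$. If $\ell\le M$, then $T\lesssim U$. If $\ell\le(\log p)/M$, then $T\le(\log p)/M$. If neither holds, then $\ell^2>\log p$, and $U\gtrsim e^\ell/\ell^2\gtrsim\ell\ge T$. ∎

## C Proof of Theorem 2

### C.1 Preliminaries

Put $s_1=s-1$, $a^2=c_0\log p/n$ and $\varrho=a\sqrt{s_1}\asymp r$, where $c_0\le1$ is a small constant depending on $\epsilon$. Since $n\ge s^2\log p$, we have $as\le1$. Consequently $\varrho^4\le a^2$, and $\varrho$ is as small as we wish when $s_0$ is large.

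Among the slope coordinates, choose a block $0$ of size $\lceil p/4\rceil$ and blocks $1,\dots,s_1$ of size $\lceil p/(4s_1)\rceil$, all disjoint. Let $t=(t_0,\dots,t_{s_1})$ pick one coordinate from each block, uniformly and independently. Write $E_t$ for the average over $t$, and put

$$
\zeta=x_{t_0},\qquad z_l=x_{t_l},\qquad w=s_1^{-1/2}\sum_{l=1}^{s_1}z_l,\qquad y_w=y-\varrho w .
$$

Define a reference law $R_t$ as follows. The vector $z\in\{\pm1\}^{s_1}$ has mass proportional to $\exp(\varrho^2w^2/2)$. The other slope covariates are independent uniform signs. The residual $y_w$ is independent of $x$, with distribution function $F(u)=\Phi\{u+\Phi^{-1}(\tau)\}$.

As $|\varrho w|\le1$, the design has density between $e^{-1/2}$ and $e^{1/2}$ relative to uniform signs. It is symmetric and satisfies Condition 1(b) with absolute constants. Moreover, $w$ is uniformly sub-Gaussian. All QR models below have this design, and $E_w$ denotes integration over the marginal law of $w$.

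With $\tilde y=y+\Phi^{-1}(\tau)$, the joint density under $R_t$ is proportional to $\exp(-\tilde y^2/2+a\tilde y\sum_lz_l)$. Thus *the covariates are independent given $y$*, and $z_l$ has density $e^{a\tilde yz_l}/\cosh(a\tilde y)$ relative to a uniform sign.

We use the same symbol for a law and its products. For one machine, let $Y$ be the response vector and $X_j$ the $j$th design column. Condition on all auxiliary randomness. The machine's message $W$ is then a function of its data with at most $2^B$ values. Write $P^W$ for its law under $P$, and put

$$
\theta=s^3Bp^{-1+\epsilon/2}=p^{-\epsilon/2}/\Lambda .
$$

For a set $A$ of blocks, let $t_A=(t_l)_{l\in A}$. Let $Q_{t,A}$ be obtained from $R_t$ by replacing the columns $t_A$ with fresh uniform signs. This law does not depend on $t_A$.

### C.2 An auxiliary result

**Lemma C.1.** *For sufficiently small $c_0$ and sufficiently large $p$, the following hold.*

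*(i) For $l\in[s_1]$, $E_t\,\chi^2(R_t^W\,\|\,Q_{t,\{l\}}^W)\le\theta$.*

*(ii) Let $K\ge2$. Suppose that single observations from $P_{0,t}$ and $P_{1,t}$ have densities $\ell_0(y,w)$ and $\ell_1(y,w,\zeta)$ relative to $R=R_t$, with values in $[1/2,2]$, such that*

$$
E_R(\ell_0-1)^2\le a^2,\qquad E_R(\ell_1-\ell_0)^2\le\varrho^2, \tag{S.5}
$$

$$
E_R(\ell_1-\ell_0\mid y,x_{t_A})=0\quad\text{whenever }|A|<K. \tag{S.6}
$$

*Then $E_t\,\chi^2(P_{1,t}^W\,\|\,P_{0,t}^W)\le4\theta^K$.*

The proof is in Section E. We record how part (ii) is used. Kullback–Leibler divergence adds over machines and is at most $\chi^2$. By Pinsker's inequality, the average total variation between the laws of all $M$ messages is at most $(2M\theta^K)^{1/2}$. The law $P_{0,t}$ does not depend on $t_0$, so under it $t_0\in\hat{\mathcal S}$ has average probability at most $1/4$. Hence

$$
E_t\,P_{1,t}(t_0\notin\hat{\mathcal S})\ge3/4-(2M\theta^K)^{1/2}. \tag{S.7}
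$$

### C.3 Proof of the theorem

In each case we bound a probability averaged over $t$ and the auxiliary randomness. Some fixed $t$ then attains the bound.

**The bound $r^2$.** Let $M\le\Lambda$, so that $M\theta\le p^{-\epsilon/2}$. Let $\pi_l$ be the fraction of block $l$ that lies in $\hat{\mathcal S}$. Then $\sum_{l\ge1}\pi_l\le s_1/4$.

Averaged over $t$, the bounded variable $\mathbf 1(t_l\in\hat{\mathcal S})-\pi_l$ has mean zero under $Q_{t,\{l\}}$. By Lemma C.1(i) and Pinsker's inequality, its mean under $R_t$ is $o(1)$, uniformly in $l$. So $\hat{\mathcal S}$ contains at most $\{1/4+o(1)\}s_1$ of $t_1,\dots,t_{s_1}$ in expectation.

By Markov's inequality, it misses at least $s_1/3$ of them with probability at least $1/2$. Under $R_t$ each has coefficient $a$, so the squared error is at least $\varrho^2/3$.

**The bound $r^{10/3}$.** Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $h=\varrho^{2/3}$ and $\sigma=c_1\varrho h$, with $c_1$ small.

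Put $\varphi(w)=w\mathbf 1(|w|\le2)$ and $\mu=E_w\{w\varphi(w)\}$. Then $E_w\varphi=0$ by symmetry, and $\mu\ge c$ for large $s_0$ by the central limit theorem. Define

$$
\omega_h(y,w)=1-\{1-\omega(y_w/h)\}\{1-\omega(y/h)\},\qquad\bar\omega(y)=E_w\,\omega_h(y,w),
$$

$$
\psi(y,w)=\omega_h(y,w)+\bar\omega(y)\,\frac{y_w\,\varphi(w)}{\varrho\mu}.
$$

Since $E_w\{y_w\varphi(w)\}=-\varrho\mu$, we have

$$
E_w\psi(y,w)=0\quad\text{for every }y. \tag{S.8}
$$

Suppose that $y_w=\zeta\sigma$. Then $\omega_h=1$. If also $\varphi(w)\ne0$, then $|y|\le3\varrho\le h/2$, and so $\bar\omega(y)=1$. At such points, therefore, $\psi=1+\zeta\sigma\varphi(w)/(\varrho\mu)$. Set

$$
\alpha_0=\frac{F(\sigma)-F(-\sigma)}2,\qquad\nu(w)=\tau-\frac{F(\sigma)+F(-\sigma)}2+\frac{\alpha_0\sigma\varphi(w)}{\varrho\mu}.
$$

Define $P_{0,t}$ and $P_{1,t}$ through the conditional distribution functions

$$
F_0(y\mid x)=F(y_w)+\omega(y_w)\nu(w),\qquad F_1(y\mid x)=F_0(y\mid x)-\alpha_0\zeta\psi(y,w).
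$$

Substitution gives $F_1(\varrho w+\sigma\zeta\mid x)=\tau$ exactly. Subject to the regularity checked next, $P_{1,t}$ is thus a linear QR model with $s$ nonzero slopes and $\beta^*_{t_0}=\sigma$.

For $i\le2$,

$$
|\partial_y^i\omega_h|\le Ch^{-i}\{\mathbf 1(|y_w|\le h)+\mathbf 1(|y|\le h)\}.
$$

As $\varrho\le h$ and $E_we^{|w|}\le C$, this gives $|\bar\omega^{(i)}(y)|\le Ch^{-i}e^{-|y|/h}$. Also $|y_w|\le|y|+h$ when $\varphi(w)\ne0$. It follows that

$$
|\partial_y\psi|\le\frac C\varrho,\qquad|\partial_y^2\psi|\le\frac C{\varrho h},\qquad\int(\partial_y\psi)^2\,dy\le\frac{Ch}{\varrho^2}.
$$

Moreover, $\alpha_0\le\sigma$ and $|\nu|\le C\sigma^2/\varrho\le Cc_1^2\varrho^2$. The perturbations vanish for $|y_w|>3$, and $F'$ is bounded below on $[-3,3]$. They change the conditional density and its derivative by at most $Cc_1$.

For small $c_1$, therefore, $F_0$ and $F_1$ are distribution functions, $\ell_0$ and $\ell_1$ lie in $[1/2,2]$, and $P_{1,t}$ satisfies Condition 1(a). Condition (S.5) follows from

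$$
E_R(\ell_0-1)^2\le Cc_1^4\varrho^4\le a^2,\qquad E_R(\ell_1-\ell_0)^2\le C\sigma^2h/\varrho^2=Cc_1^2\varrho^2\le\varrho^2 .
$$

Condition (S.6) holds with $K=2$. If $0\notin A$, this is because $\ell_1-\ell_0$ is odd in $\zeta$. If $A=\{0\}$, it follows by differentiating (S.8).

For $M\le\Lambda^2$ we have $M\theta^2\le p^{-\epsilon}$. By (S.7), the squared error is at least $\sigma^2\asymp r^{10/3}$ with probability at least $1/2$.

**The bound $r^4$.** Fix an integer $K\ge2$ with $K\epsilon/2>\iota$, so that $M\theta^K\to0$. Let $v(w)=(1,w,\dots,w^{K-1})^\top$, and define

$$
\Omega(u)=E_w\{(u-w)^2\mathbf 1(|w|\le2)v(w)v(w)^\top\},\qquad m(u)=E_w\{\omega(u-w)v(w)\},
$$

$$
\psi(u,w)=\omega(u-w)-(u-w)^2\mathbf 1(|w|\le2)\,v(w)^\top\Omega(u)^{-1}m(u).
$$

We first check that $\Omega(u)$ is invertible. For large $s_0$, the matrix $[E_w\{w^{i+j}\mathbf 1(|w|\le2)\}]_{0\le i,j\le K}$ is at least $c_KI$, by the central limit theorem and the lower bound on the design density. By compactness, multiplication by $u-w$ multiplies the coefficient norm of a polynomial of degree below $K$ by at least $c_K(1+u^2)^{1/2}$. Hence $\Omega(u)\succeq c_K(1+u^2)I$.

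The entries of $\Omega$ are quadratic in $u$, so $\Omega^{-1}$ and its first two derivatives are bounded. By sub-Gaussianity, $m$ and its first two derivatives are at most $C_Ke^{-|u|}$. Thus $\psi$, $\partial_u\psi$ and $\partial_u^2\psi$ are bounded by $C_K$. They vanish for $|u|>\sqrt{s_1}+1$. By construction,

$$
\psi(w,w)=1,\qquad E_w\{\psi(u,w)v(w)\}=0\quad\text{for every }u. \tag{S.9}
$$

Now let $\sigma=c_1\varrho^2$, take $P_{0,t}=R_t$, and define $P_{1,t}$ by

$$
F_1(y\mid x)=F(y_w)+\{\tau-F(\sigma\zeta)\}\,\psi\{(y-\sigma\zeta)/\varrho,\,w\}.
$$

Again $F_1(\varrho w+\sigma\zeta\mid x)=\tau$. The perturbation vanishes for $|y_w|>3$. It changes the density by at most $C_Kc_1\varrho$, and its derivative by at most $C_Kc_1$. For small $c_1$ we therefore have Condition 1(a), $\ell_1\in[1/2,2]$ and (S.5).

Given $w$, the vector $z$ is uniform over sign vectors with $k_+=(s_1+\sqrt{s_1}w)/2$ positive entries. The conditional probability of a specified pattern of $i$ positive and $j$ negative entries is

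$$
(k_+)_i\,(s_1-k_+)_j\,/\,(s_1)_{i+j},
$$

where $(\cdot)_i$ is the falling factorial. This is a polynomial in $w$ of degree $i+j$. By (S.9), the joint law of $y$, $\zeta$ and fewer than $K$ entries of $z$ is the same under $P_{1,t}$ and $R_t$. This proves (S.6). By (S.7), the squared error is at least $\sigma^2\asymp r^4$ with probability at least $1/2$.

In all three models, $f(0\mid x)$ depends only on $(z,\zeta)$. Hence $H$ consists of one block of size at most $s+1$ and a multiple of the identity. This gives the stated sparsity of $H^{-1}$. ∎

## D Proofs of Proposition 2 and Corollary 1

*The estimator.* Each machine computes $\check\beta$ and $\hat g$ as before. It also computes the second-fold average $\hat H$ of

$$
(2r)^{-1}\mathbf 1(|y_i-x_i^\top\check\beta|\le r)\,x_ix_i^\top .
$$

Divide the $p^2+p$ entries of $(\hat H,\hat g)$ into at most $3p^2/b$ lists of length at most $b$. Allot at least $\lfloor sn/3\rfloor$ machines to each list. Every machine sends its pilot and its listed entries, the latter rounded to multiples of $1/n$.

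The master averages the pilots to obtain $\bar\beta$. It forms $\bar H$ and $\bar g$ by entrywise medians of means with $\lceil C\log p\rceil$ groups, and returns

$$
\hat\beta\in\mathop{\rm arg\,min}_{\|\beta\|_0\le d}\|\bar g-\bar H(\bar\beta-\beta)\|_{(2d)} .
$$

*Analysis.* Replace any pilot violating Lemma A.1 by $\beta^*$. This changes the procedure with probability at most $1/p$. Let $\delta_0=E\check\beta-\beta^*$ and $\bar\delta=\bar\beta-\beta^*$. Then $\|\bar\delta\|_2\le Cr$ and $\|\bar\delta\|_1\le C\sqrt d\,r$. Since $M\ge n$, we also have $E\|\bar\delta-\delta_0\|_2^2\le Cr^2/M\le Cr^4$. By (S.3),

$$
\|E\hat H-H\|_2\le Cr,\qquad\|E\hat g-H\delta_0\|_2\le Cr^2 .
$$

Conditioning on the pilot gives

$$
\mathrm{var}(\hat H_{jk})\lesssim(nr)^{-1}+r^2\lesssim1,\qquad\mathrm{var}(\hat g_j)\lesssim n^{-1}+r^2\lesssim r^2 .
$$

By Markov's inequality, all entries have polynomial size with probability tending to one, so a cap of $O(b)$ words has no effect. Note that $\log p/(sn)=r^2/s^2$ and $1/n\le r^2/s$. With probability tending to one, the medians of means therefore satisfy

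$$
\max_{j,k}|\bar H_{jk}-E\hat H_{jk}|\le Cr/s,\qquad\|\bar g-E\hat g\|_\infty\le Cr^2/s .
$$

Each term in

$$
\bar g-\bar H\bar\delta=(\bar g-E\hat g)+(E\hat g-H\delta_0)+H(\delta_0-\bar\delta)+(H-E\hat H)\bar\delta+(E\hat H-\bar H)\bar\delta
$$

is thus $O_{\rm p}(r^2)$ in $\|\cdot\|_{(2d)}$. By minimality, $u=\hat\beta-\beta^*$ satisfies $\|\bar Hu\|_{(2d)}=O_{\rm p}(r^2)$. Since $u$ is $2d$-sparse,

$$
\|\bar Hu\|_{(2d)}\|u\|_2\ge u^\top\bar Hu\ge(f_l\gamma_p-Cr)\|u\|_2^2 .
$$

This proves Proposition 2.

For the upper bounds in Corollary 1, take $b=2d$ in Theorem 1 and Proposition 2. When $M\ge pn$, the first and last terms in Theorem 1 are $O(r^4)$.

For the lower bounds, apply Theorem 2 with $\epsilon'=\min(\epsilon,1/5)/4$. For large $p$ we have $\Lambda\ge p^{1-2\epsilon'}/s^4\ge1$. Hence $\Lambda\ge p^{1-\epsilon}/s^4$ and $\Lambda^2\ge p^{2-\epsilon}/s^8$. ∎

## E Proofs of technical lemmas

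We use three standard facts about independent random signs.

- *Symmetrization.* The $L^q$ norm of a sum of independent centered vectors in a normed space is at most twice that of the sum with random signs attached (Ledoux and Talagrand, 1991, Lemma 6.3).
- *Contraction.* In the supremum of the absolute value of a signed sum, 1-Lipschitz maps vanishing at zero may be removed at the cost of a factor $2$ in $L^q$ (ibid., Theorem 4.12).
- *Hypercontractivity.* A polynomial $P$ of degree $k$ in the signs satisfies $\|P\|_{L^q}\le q^{k/2}\|P\|_{L^2}$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

### E.1 Proof of Lemma A.1

Let $\Gamma(\delta)$ be the empirical check loss at $\beta^*+\delta$ minus that at $\beta^*$. By (S.3),

$$
E\Gamma(\delta)=\int_0^1\delta^\top g(\beta^*+u\delta)\,du\ge c\|\delta\|_2^2
$$

when $\|\delta\|_2$ is small. Put $r_1=C_1r$ and

$$
\mathcal K=\{\delta:\|\delta\|_2\le r_1,\ \|\delta\|_1\le4\sqrt d\,r_1\}.
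$$

For $q=(\iota+1)\log p$, symmetrization, contraction and (S.1) give

$$
\Big\|\sup_{\mathcal K}|\Gamma-E\Gamma|\Big\|_{L^q}\le C\sqrt d\,r_1\,p^{1/q}\sqrt{q/n}.
$$

For large $C_\lambda$, chosen independently of $C_1$, the supremum is therefore at most $\lambda\sqrt d\,r_1$ with probability at least $1-p^{-\iota-1}$. Also

$$
\|\beta^*+\delta\|_1-\|\beta^*\|_1\ge\|\delta\|_1-2\sqrt d\|\delta\|_2 .
$$

On $\mathcal K$, the increment of the penalized loss is then at least

$$
c\|\delta\|_2^2+\lambda\|\delta\|_1-3\lambda\sqrt d\,r_1 .
$$

For large $C_1$ this is positive on the whole boundary of $\mathcal K$. By convexity, every minimizer lies in $\beta^*+\mathcal K$. Thresholding at most doubles the error, by (S.2), and rounding adds at most $\sqrt{d/n}$. ∎

### E.2 An inequality for short messages

**Lemma E.1.** *Let $Q$ be a law under which the columns are independent given $Y$, and let $A$ be a set of $k\ge1$ blocks. For each $t_A$, let $g_{t_A}$ be a function of $Y$ and the columns $t_A$. Suppose that its conditional mean is zero when any one of those columns is integrated out. Then*

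$$
\Big\|\sum_{t_A}\{E_Q(g_{t_A}\mid W)\}^2\Big\|_{L^2(Q)}\le4(4B)^k\Big\|\max_{t_A}|g_{t_A}|\Big\|_{L^4(Q)}^2 .
$$

*Proof.* For each message value $o$, choose a unit vector $u(o)$ in the direction of $\{E_Q(g_{t_A}\mid W=o)\}_{t_A}$, arbitrarily if that vector is zero. Put

$$
S=\max_o\Big|\sum_{t_A}u_{t_A}(o)g_{t_A}\Big|.
$$

The sum of squares in the lemma is at most $\{E_Q(S\mid W)\}^2$, so its $L^2$ norm is at most $\|S\|_{L^4}^2$.

Symmetrize one block at a time. Condition on $Y$, the other blocks and the signs already introduced. The sum is then a sum of independent centered vectors indexed by $o$, one for each column of the current block. After $k$ steps,

$$
\|S\|_{L^4}\le2^k\Big\|\max_o\Big|\sum_{t_A}u_{t_A}(o)g_{t_A}\prod_{l\in A}\varsigma_{t_l}\Big|\Big\|_{L^4},
$$

where the $\varsigma_j$ are independent random signs.

Given the data, each inner sum is a polynomial of degree $k$ with $L^2$ norm at most $\max_{t_A}|g_{t_A}|$. Its $L^B$ norm is at most $B^{k/2}\max_{t_A}|g_{t_A}|$. The maximum over at most $2^B$ values of $o$ costs a factor $2$ in $L^B$. Since $B\ge4$, we obtain

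$$
\|S\|_{L^4}\le2(4B)^{k/2}\Big\|\max_{t_A}|g_{t_A}|\Big\|_{L^4},
$$

which proves the lemma. ∎

### E.3 Proof of Lemma C.1

We begin with (ii). Let $\mathcal L_i$ be the product of $\ell_i$ over the $n$ local observations. Under $R$ the columns are independent given $Y$. The Hoeffding decomposition, conditional on $Y$, is

$$
\mathcal L_1-\mathcal L_0=\sum_A\Psi_A,\qquad\Psi_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}E_R(\mathcal L_1-\mathcal L_0\mid Y,X_{t_{A'}}).
$$

Rows are independent, so $E_R(\mathcal L_i\mid Y,X_{t_{A'}})$ is the product over rows of $\ell_{i,A'}=E_R(\ell_i\mid y,x_{t_{A'}})$. By (S.6), $\Psi_A=0$ for $|A|<K$. Fix $A$ with $|A|=k\ge1$, and write $Q=Q_{t,A}$ and $T_A=dR_t/dQ$.

*Moment bounds.* Given $(y,\zeta)$, the function $\ell_1-\ell_0$ is centered and symmetric in the independent, identically distributed $z_l$. A fixed nonempty subset of $[s_1]$ lies in a uniformly random subset of size $k'$ with probability at most $k'/s_1$. By symmetry, orthogonality of the single-row Hoeffding components and (S.5), for $A'\subseteq A$,

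$$
E_R(\ell_{1,A'}-\ell_{0,A'})^2\le(k/s_1)\varrho^2=ka^2 .
$$

Hence $E_R(\ell_{i,A'}-1)^2\le4ka^2$ for $i=0,1$.

By Taylor's theorem, a variable $\ell\in[1/2,2]$ with mean one satisfies $E\ell^q\le1+C_qE(\ell-1)^2$ for every real $q$. Multiplying over rows and using $na^2=c_0\log p$ gives, for $q\ge1$,

$$
\|\Psi_A\|_{L^q(R)}\le2^{k+1}p^{C_qc_0k},\qquad\|\mathcal L_0^{-1}\|_{L^q(R)}\le p^{C_qc_0}.
$$

Given $Y$, the factors of $T_A$ are independent under $Q$, with at most $k$ in each row. For real $q$, each has $q$th moment

$$
\frac{\cosh(qa\tilde y)}{\cosh^q(a\tilde y)}\le\exp\{(q^2+|q|)a^2\tilde y^2/2\}.
$$

Here $\tilde y$ is a standard normal variable plus a variable bounded by one, and $ka^2\le c_0$. For $c_0$ small in terms of $q$, it follows that $E_QT_A^q\le p^{C_qc_0k}$.

The Cauchy–Schwarz inequality under $R$ gives

$$
E_Q|T_A\Psi_A|^q\le(E_QT_A^{2q-1}\,E_R|\Psi_A|^{2q})^{1/2},\qquad E_Q(T_A\mathcal L_0)^{-q}\le(E_QT_A^{-2q-1}\,E_R\mathcal L_0^{-2q})^{1/2}.
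$$

Fix $t_{A^c}$, which fixes $Q$. There are at most $p^k$ values of $t_A$. For $q\ge4$, therefore,

$$
\Big\|\max_{t_A}|T_A\Psi_A|\Big\|_{L^4(Q)}\le2^{k+1}p^{k(1/q+C_qc_0)},\qquad\Big\|\max_{t_A}(T_A\mathcal L_0)^{-1}\Big\|_{L^2(Q)}\le p^{k(1/q+C_qc_0)}. \tag{S.10}
$$

*The divergence.* The triangle inequality gives $\{\chi^2(P_{1,t}^W\|P_{0,t}^W)\}^{1/2}\le\sum_{|A|\ge K}\chi_{t,A}$, where

$$
\chi_{t,A}^2=\sum_o\frac{[E_R\{\Psi_A\mathbf 1(W=o)\}]^2}{P_{0,t}(W=o)}=E_Q\frac{\{E_Q(T_A\Psi_A\mid W)\}^2}{E_Q(T_A\mathcal L_0\mid W)} .
$$

By Jensen's inequality, the reciprocal of the last denominator is at most $E_Q\{\max_{t_A}(T_A\mathcal L_0)^{-1}\mid W\}$.

Integrating out one of the columns $t_A$ under $R$ annihilates $\Psi_A$. Integrating it out under $Q$ therefore annihilates $T_A\Psi_A$, and Lemma E.1 applies to these functions. Together with Cauchy–Schwarz and (S.10), it gives

$$
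\sum_{t_A}\chi_{t,A}^2\le16(16B)^kp^{k(3/q+C_qc_0)} .
$$

Take $q=24/\epsilon$, and then $c_0$ so small that $C_qc_0\le\epsilon/8$. There are at least $\{p/(4s)\}^k$ values of $t_A$. For large $p$, it follows that

$$
E_t\chi_{t,A}^2\le(sBp^{-1+\epsilon/2})^k=(\theta/s^2)^k .
$$

There are at most $s^k$ sets $A$ of size $k$, and $\theta\le1/4$. Minkowski's inequality now gives

$$
\{E_t\chi^2(P_{1,t}^W\|P_{0,t}^W)\}^{1/2}\le\sum_{k\ge K}\theta^{k/2}\le2\theta^{K/2},
$$

which proves (ii).

For (i), take $A=\{l\}$. Then $\chi^2(R_t^W\|Q^W)=E_Q\{E_Q(T_A-1\mid W)\}^2$, and $T_A-1$ is centered given $Y$. By Lemma E.1 and the moment bound for $T_A$, the sum over $t_l$ is at most $64Bp^{2/q+C_qc_0}$. Dividing by the block size, which is at least $p/(4s)$, gives at most $\theta$ for large $p$. ∎
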